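# Sharp Query Bounds for Equivalence Testing of Autoregressive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

How many tokens must be sampled to decide whether two language models define the same distribution? We study models of length $n$ over a vocabulary of size $K$. A query returns one next token at a chosen prefix, and the tester must distinguish equal models from models at total variation distance at least $\varepsilon$. With $\rho=n/(\varepsilon K^{1/4})$, we give a tester that makes

$$O\left(\frac{n\sqrt K\log(2n)}{\varepsilon^2}+\min\left\{K^{2/3}\Big(\frac n\varepsilon\Big)^{4/3},\ \frac{nK^{3/4}}{\varepsilon}\log^{3/4}(2+\rho)\right\}\right)$$

queries. For $\varepsilon$ below a universal constant, we prove a lower bound for all adaptive testers that matches this up to a constant factor, logarithms included. The only exception is the window $\log(2n)/\varepsilon^4<K<\log^7(2n)$, where the gap is $O(\log^{9/20}(2n))$. When one model is known, the complexity is $\Theta(n\sqrt K\log(2n)/\varepsilon^2)$ for all $n$ and $K$. In particular, both problems have complexity $\Theta(n\log(2n)/\varepsilon^2)$ for binary sequences, so the logarithmic overhead of earlier testers cannot be removed entirely.

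## 1 Introduction

Language models are commonly accessed through services that return sampled text and hide the underlying probabilities. A provider may quantize, fine-tune or replace a model without changing its name. Detecting such a change is a two-sample problem, studied empirically as *model equality testing* by Gao, Liang and Guestrin (2025).

Independent generations do not suffice in the worst case, because there are $K^n$ possible outputs and the required sample size is exponential in $n$. An autoregressive model offers more: the tester can fix a prefix and sample the next token repeatedly. For binary sequences, Adar, Fischer and Levi (2024) showed that $\widetilde O(n/\varepsilon^2)$ prefix-conditional queries suffice. For general vocabularies, one can estimate the distance itself with $\widetilde O(n^2K/\varepsilon^2)$ next-token samples (Price, Tian, Xun and Zhu, 2026).

The optimal cost has been known for a single token since the work of Chan, Diakonikolas, Valiant and Valiant (2014). To our knowledge, it has remained open for sequences, even when $K=2$. This leaves two questions.

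1. *How does the cost of equivalence testing depend jointly on length, vocabulary and accuracy?*
2. *Is a number of queries linear in the length enough, or is a logarithmic overhead unavoidable?*

The difficulty is that the tester does not know the scale of the discrepancy. Two models may differ slightly at every prefix or strongly at a few. Within one prefix, they may differ on frequent tokens or on rare ones, and these two kinds of difference accumulate along a sequence at different rates. A lower bound must also handle testers that decide, one sample at a time, which prefixes deserve more attention.

We answer both questions.

- **A count-filtered tester.** We give a tester with the query bound in the abstract (Theorem 1). It isolates rare tokens by their observed counts, and it uses the number of tokens that pass this filter to decide how long to stay at a prefix.
- **Lower bounds for adaptive testers.** We show that the costs of different scales add up (Theorem 2). This establishes the polynomial dependence on all three parameters. It also establishes the factors $\log(2n)$ and $\log^{3/4}(2+\rho)$, the latter outside the window above.
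- **A known reference model.** If one model is given explicitly, the complexity is $\Theta(n\sqrt K\log(2n)/\varepsilon^2)$, with no exceptional window (Theorem 3).

## 2 Preliminaries

**Problem setting.** Let $n\ge1$ and $K\ge2$. An autoregressive model $P$ assigns a distribution $P_s$ on $[K]$ to each prefix $s$ of length less than $n$. It defines the distribution

$$P(x)=\prod_{t=1}^nP_{x_{<t}}(x_t),\qquad x\in[K]^n.$$

We make no assumption on the kernels $P_s$. Given two models $P$ and $Q$, a *query* names a model and a prefix, and it returns a fresh sample from the corresponding kernel. Queries may be adaptive.

**Goal and evaluation.** For $\varepsilon\in(0,1]$, an *equivalence tester* accepts with probability at least $2/3$ if $P$ and $Q$ define the same distribution. It rejects with probability at least $2/3$ if

$$\mathrm{TV}(P,Q)=\tfrac12\sum_x|P(x)-Q(x)|\ge\varepsilon .$$

An *identity tester* has the same task but is given the kernels of $Q$.

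**Query complexity.** Let $B_{\rm eq}(n,K,\varepsilon)$ and $B_{\rm id}(n,K,\varepsilon)$ be the smallest worst-case numbers of queries for the two tasks. Every sampled token is counted, so generating one full sequence costs $n$ queries.

**Definition 1 (Rate function).** Set $\rho=n/(\varepsilon K^{1/4})$ and

$$F(n,K,\varepsilon)=\frac{n\sqrt K\log(2n)}{\varepsilon^2}+K\min\big\{\rho^{4/3},\ \rho\log^{3/4}(2+\rho)\big\}.$$

Here $K\rho^{4/3}=K^{2/3}(n/\varepsilon)^{4/3}$ and $K\rho=nK^{3/4}/\varepsilon$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. We use the convention $0/0=0$.

## 3 Algorithm

**Local statistics.** An *$m$-batch* at a prefix $s$ consists of $\mathrm{Poi}(m)$ samples from $P_s$ and, independently, $\mathrm{Poi}(m)$ samples from $Q_s$. Let $X_a$ and $Y_a$ be the two counts of token $a$, and let $N_a=X_a+Y_a$. Define

$$Z_a=\frac{(X_a-Y_a)^2-N_a}{N_a},\qquad Z=\sum_aZ_a,\qquad S=\sum_{a:N_a=2}Z_a,\qquad D=|\{a:N_a=2\}|.$$

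The statistic $Z$ is that of Chan et al. (2014). The filtered statistic $S$ keeps only the *doubletons*, meaning the tokens seen exactly twice. The batch raises an *alarm* if $Z>10\sqrt K$ or $S>6\sqrt D$. Otherwise it is *quiet*.

**Benefit of count filtering.** Once a token is frequent, it adds noise to $Z$ at every larger batch size. It is likely to be a doubleton at only a constant number of dyadic batch sizes. The null variance of $S$, summed over all dyadic sizes, is therefore $O(K)$. This is the source of the exponent $3/4$ on the logarithm.

**Choosing batch sizes.** For a large universal constant $C_0$, set

$$M_1=C_0K\min\{\rho^{4/3},\rho\},\qquad M_2=C_0\,n\sqrt K/\varepsilon^2,$$

$$u(m,d)=\frac{\sqrt K(1+d)^{1/4}}{\varepsilon m},\qquad v(m)=\min\Big\{\frac{\sqrt K}{\varepsilon^2m},\ \frac{K^{1/4}}{\varepsilon\sqrt m}\Big\},$$

$$w(m,d)=\varepsilon^2\big(u(m,d)\mathbf 1\{m\le M_1\}+v(m)\mathbf 1\{m\le M_2\}\big).$$

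The weight $w(m,d)$ controls how often size $m$ is tried after $d$ doubletons were seen at size $m/2$.

**Algorithm 1 (Count-filtered tester).** Let $C_1$ be a universal constant chosen after $C_0$. If the total number of queries is ever about to exceed $C_1F(n,K,\varepsilon)$, stop and **reject**.

1. Repeat the following round $\lceil C_0/\varepsilon^2\rceil$ times.
   - Generate $x\sim P$.
   - For each $t\in[n]$, *inspect* the prefix $s=x_{<t}$:
     - Draw $U$ uniformly from $(0,1]$. Let $D$ be the doubleton count of a fresh $1$-batch at $s$, and set $m=2$.
     - While $U\le w(m,D)$:
       - *Confirm:* draw fresh $m$-batches at $s$ until the quiet ones outnumber the alarms.
       - Let $D$ be the doubleton count of one more fresh $m$-batch, and then double $m$.
2. **Accept.**

The tester rejects only by exhausting its budget. When the kernels agree, a confirmation uses a constant expected number of batches. When they differ detectably, it is likely to continue forever. No union bound over prefixes or batch sizes is needed.

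## 4 Query Complexity Analysis

### 4.1 Upper Bound

**Theorem 1.** For all $n\ge1$, $K\ge2$ and $\varepsilon\in(0,1]$, Algorithm 1 is an equivalence tester. Hence $B_{\rm eq}(n,K,\varepsilon)\lesssim F(n,K,\varepsilon)$.

**Proof sketch.** At each prefix, consider the smallest dyadic batch size at which the mean of $S$ or $Z$ clearly exceeds its noise. Since this fails at half that size, we obtain an $\ell_1$ bound on the difference over rare tokens and a Hellinger-type bound over frequent tokens. A mixed chain rule shows that the first kind of difference adds linearly along a sequence and the second adds in squares. The weights $u$ and $v$ express these contributions in units of $\varepsilon$ and $\varepsilon^2$. If $\mathrm{TV}(P,Q)\ge\varepsilon$, each round therefore starts an endless confirmation with probability $\Omega(\varepsilon^2)$. If $P=Q$, the expected cost is $O(F)$ by Hölder's inequality applied to the doubleton counts. The proof is in Appendix A.

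### 4.2 Comparison with Other Testing Methods

For $n=1$, the rate is $\sqrt K/\varepsilon^2+K^{2/3}/\varepsilon^{4/3}$, which recovers Chan et al. (2014).

For $K=2$, Theorem 1 sharpens the $\widetilde O(n/\varepsilon^2)$ bound of Adar et al. (2024) to $O(n\log(2n)/\varepsilon^2)$, while charging for every token. Their extension to larger alphabets conditions a coordinate on a subset of its values, which next-token sampling does not allow.

For general $K$, the distance estimator of Price et al. (2026) solves a harder problem with $\widetilde O(n^2K/\varepsilon^2)$ queries. Up to logarithms, Theorem 1 is smaller by a factor of at least $nK^{1/4}$.

A closer baseline combines Hellinger subadditivity, a Hellinger closeness test (Diakonikolas and Kane, 2016) and a search over scales. This leads to a rate of $\min\{nK^{3/4}/\varepsilon^2,\ K^{2/3}(n/\varepsilon^2)^{4/3}\}$ up to logarithms. That rate is polynomially suboptimal: at $\varepsilon=K^{-1/4}$ it is $nK^{5/4}$, whereas $F\asymp nK\log(2n)$.

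### 4.3 Lower Bound

**Theorem 2.** There is a universal $\varepsilon_0>0$ such that, for all $n\ge1$, $K\ge2$ and $\varepsilon\le\varepsilon_0$:

(a) $\displaystyle B_{\rm eq}\ge B_{\rm id}\gtrsim \frac{n\sqrt K\log(2n)}{\varepsilon^2}$.

(b) $\displaystyle B_{\rm eq}\gtrsim K\min\Big\{\rho^{4/3},\ \rho\cdot\min\{\log(2+\rho),K^{1/7}\}^{3/4}\Big\}$.

We use one null hypothesis and several alternatives. Alternative $j$ perturbs a fraction $f_j$ of the prefixes in a way that takes about $m_j$ samples to notice, where the $m_j$ grow geometrically. We show that the samples spent at a prefix make substantial progress against only a constant number of alternatives, whatever stopping rule is used. The total cost is then of order $\sum_j m_j/f_j$.

For part (b), the common null must contain tokens that mask the perturbation at every scale. With $J$ scales, only about $K/J$ tokens are available for each. This lowers the cost of each scale by a factor $J^{1/4}$ and gives $J^{3/4}$ overall. The proof is in Appendix B.

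**Corollary 1.** For $\varepsilon\le\varepsilon_0$, the equivalence complexity is as follows.

| Vocabulary size | $B_{\rm eq}(n,K,\varepsilon)$ |
|---|---|
| $K\le\log(2n)/\varepsilon^4$ | $\Theta\big(n\sqrt K\log(2n)/\varepsilon^2\big)$ |
| $\max\{\log(2n)/\varepsilon^4,\ \log^7(2n)\}\le K\le(n/\varepsilon)^4$ | $\Theta\big(nK^{3/4}\log^{3/4}(2+\rho)/\varepsilon\big)$ |
| $K\ge(n/\varepsilon)^4$ | $\Theta\big(K^{2/3}(n/\varepsilon)^{4/3}\big)$ |

In all remaining cases, $F/\log^{9/20}(2n)\lesssim B_{\rm eq}\lesssim F$.

### 4.4 Extension to a Known Reference Model

If $Q$ is known, rare tokens can be recognized without sampling, and the weight $u$ is no longer needed.

**Theorem 3.** For all $n\ge1$, $K\ge2$ and $\varepsilon\le\varepsilon_0$,

$$B_{\rm id}(n,K,\varepsilon)\asymp \frac{n\sqrt K\log(2n)}{\varepsilon^2}.$$

The lower bound is Theorem 2(a). The upper bound is proved in Appendix A.3.

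## 5 Related Works

**Conditional sampling.** Testing with conditional samples was introduced by Chakraborty et al. (2013) and Canonne, Ron and Servedio (2015). The latter's lower bound for interval queries gives $\Omega(n/\log n)$ for binary prefixes at constant accuracy. Bhattacharyya and Chakraborty (2018) studied subcube conditioning. Blanca et al. (2023) and Adar et al. (2024) obtained nearly linear dependence on $n$ for identity and equivalence testing, respectively. Meel, Kumar and Pote (2025) and Price et al. (2026) study distance estimation.

**Upper-bound techniques.** Separate treatment of rare and frequent symbols appears in closeness testing (Batu et al., 2013) and in testing product distributions (Canonne et al., 2017; Bhattacharyya et al., 2021). Lemma 2 extends this treatment to arbitrary kernels. Its purely Hellinger case is a form of known subadditivity (Jayram, 2009; Daskalakis and Pan, 2017; Foster et al., 2024). Spreading effort over dyadic scales is Levin's work-investment strategy (see Goldreich, 2017). Sequential tests of the kind we use for confirmation are standard in the search for a biased coin (Jamieson, Haas and Recht, 2016). He et al. (2026) filter tokens by their empirical counts at each prefix for decoding. Their filter discards rare tokens, while ours is designed to discard frequent ones.

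**Lower-bound techniques.** Our first construction places the perturbation of Paninski (2008) at random prefixes. The second builds on the masking and moment-matching arguments of Batu et al. (2013) and Valiant (2011), in the Poisson form used by Diakonikolas and Kane (2016). Drawing each prefix's samples in advance is a standard coupling, also used on the prefix tree by He et al. (2026). The new steps are the addition of costs across scales for adaptive testers and a single null hypothesis that masks all scales.

## 6 Conclusion and Limitations

We determined the next-token query complexity of identity testing up to a constant factor. We did the same for equivalence testing, except when $\log(2n)/\varepsilon^4<K<\log^7(2n)$. In that window a factor of up to $\log^{9/20}(2n)$ remains open.

The results are worst-case, and we did not optimize the constants. Our model charges for sampled tokens and not for reading a prefix. The lower bounds do not cover stronger oracles, such as those that return a whole continuation at unit cost or allow conditioning on arbitrary coordinates.

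## Appendix A. Upper Bound: Proofs of Theorems 1 and 3

### A.1 Technical Lemmas

Fix a prefix $s$ and a batch size $m$. Write $p=P_s$, $q=Q_s$,

$$\Lambda_a=m(p_a+q_a),\qquad \theta_a=\frac{p_a-q_a}{p_a+q_a}.$$

Let $\bar Z$, $\bar S$ and $\bar D=\bar D_s(m)$ be the means of $Z$, $S$ and $D$. Call $m$ *informative* at $s$ if $\bar Z\ge400\sqrt K$ or $\bar S\ge40\sqrt{1+\bar D}$.

**Lemma 1 (One batch).**

1. If $p=q$, the alarm probability is at most $1/10$. If $m$ is informative, it is at least $9/10$.
2. If $m$ is not informative and $\mathcal L=\{a:\Lambda_a\le1\}$, then
$$\sum_{a\in\mathcal L}|p_a-q_a|\le\frac{15\sqrt K(1+\bar D)^{1/4}}m,\qquad\sum_{a\notin\mathcal L}\frac{(p_a-q_a)^2}{p_a+q_a}\le\frac{1100\sqrt K}m.$$
3. The size $m=1$ is not informative. If $p\ne q$, every sufficiently large $m$ is informative.
4. We have $\bar D_s(m)\le\min\{K,m\}$, $\bar D_s(2m)\le4\bar D_s(m)$ and $\sum_{i\ge0}\bar D_s(2^i)\le3K$.

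*Proof.* The counts are independent across tokens. Given $N_a=N\ge1$, we can write $Z_a=N^{-1}\sum_{i\ne j}\xi_i\xi_j$, where the $\xi_i$ are independent signs of mean $\theta_a$. Centering the signs gives

$$\mathbb E[Z_a\mid N]=(N-1)\theta_a^2,\qquad \mathrm{Var}(Z_a\mid N)\le\frac{4N(N-1)^2\theta_a^2+2N(N-1)}{N^2}\le4(N-1)\theta_a^2+2.$$

Consequently,

$$\bar Z=\sum_a\theta_a^2(\Lambda_a-1+e^{-\Lambda_a}),\qquad \bar S=\tfrac12\sum_a\theta_a^2\Lambda_a^2e^{-\Lambda_a},\qquad \bar D=\tfrac12\sum_a\Lambda_a^2e^{-\Lambda_a}.$$

The variance of the conditional mean $\theta_a^2(N_a-1)_+$ is at most $\theta_a^4\Lambda_a\le\mathbb EZ_a+1$. Hence $\mathrm{Var}\,Z\le5\bar Z+3K$. Also, $\mathrm{Var}\,S$ and $\mathrm{Var}\,D$ are at most $\bar D$.

(1) If $p=q$, then given $D$ the statistic $S$ is a sum of $D$ fair signs. Chebyshev's inequality bounds the alarm probability by $3/100+1/36<1/10$.

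If $\bar Z\ge400\sqrt K$, then $\Pr(Z\le\bar Z/2)\le4(5\bar Z+3K)/\bar Z^2<1/10$.

If $\bar S\ge40\sqrt{1+\bar D}$, then with probability at least $9/10$ both $D\le20\bar D$ and $S\ge\bar S-\sqrt{20\bar D}$ hold. Together they give $S>6\sqrt D$.

(2) We have $m^2\sum_{\mathcal L}(p_a-q_a)^2\le2e\bar S\le80e\sqrt{1+\bar D}$, and Cauchy–Schwarz gives the first bound. For $\Lambda\ge1$, convexity gives $\Lambda-1+e^{-\Lambda}\ge\Lambda/e$. Thus $\sum_{a\notin\mathcal L}\theta_a^2\Lambda_a\le e\bar Z\le1100\sqrt K$, which is the second bound.

(3) At $m=1$ we have $\bar Z\le2$ and $\bar S\le1$. If $p\ne q$, then $\bar Z\to\infty$ as $m\to\infty$.

(4) The first two claims follow from the formula for $\bar D$. For the third, $\frac12\Lambda^2e^{-\Lambda}\le\min\{\Lambda^2/2,1/\Lambda\}$, and this sums to at most $3$ along any progression of ratio two. ∎

**Lemma 2 (Mixed chain rule).** For each prefix $s$, choose any set $\mathcal L_s\subseteq[K]$ and define

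$$g(s)=\sum_{a\in\mathcal L_s}|P_s(a)-Q_s(a)|,\qquad h(s)=\sum_{a\notin\mathcal L_s}\frac{(P_s(a)-Q_s(a))^2}{P_s(a)+Q_s(a)}.$$

Let $G(x)=\sum_tg(x_{<t})$ and $H(x)=\sum_th(x_{<t})$. Set $\bar g=\mathbb E_P\min\{1,G\}$ and $\bar h=\mathbb E_P\min\{1,H\}$. Then

$$\mathrm{TV}(P,Q)\le3\bar g+28\sqrt{\bar h}.$$

*Proof.* **Step 1: truncation.** Call $s$ *active* if the sums of $g$ and $h$ over the prefixes of $s$, including $s$ itself, are at most $1$ and $1/4$ respectively. Let $Q'$ use the kernel $Q_s$ at active prefixes and $P_s$ elsewhere.

The distributions $Q$ and $Q'$ agree outside $E=\{G>1\text{ or }H>1/4\}$. Therefore $\mathrm{TV}(Q,Q')\le Q'(E)\le P(E)+\mathrm{TV}(P,Q')$, and

$$\mathrm{TV}(P,Q)\le\bar g+4\bar h+2\,\mathrm{TV}(P,Q').\tag{1}$$

Let $G'$ and $H'$ be the sums over active prefixes only. Then $G'\le\min\{1,G\}$ and $H'\le\min\{1/4,H\}$.

**Step 2: an intermediate model.** At an active $s$, let the vector $r$ equal $P_s$ on $\mathcal L_s$ and $Q_s$ elsewhere. Then

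$$\|r-Q_s\|_1=g(s),\qquad \|\sqrt r-\sqrt{P_s}\|_2^2\le h(s)\le1/4.$$

In particular $r\ne0$, and we set $R_s=r/\|r\|_1$. Normalization moves $r$ by at most $g(s)$ in $\ell_1$, and it moves $\sqrt r$ by at most $\sqrt{h(s)}$ in $\ell_2$. Hence

$$\mathrm{TV}(R_s,Q_s)\le g(s),\qquad b(s):=\sum_a\sqrt{P_s(a)R_s(a)}\ge1-2h(s).$$

At inactive prefixes, set $R_s=P_s$ and $b(s)=1$. Coupling $R$ and $Q'$ token by token gives

$$\mathrm{TV}(R,Q')\le\mathbb E_RG'\le\bar g+\mathrm{TV}(P,R).\tag{2}$$

**Step 3: the Hellinger part.** Let $\beta(x)=\prod_tb(x_{<t})$, so that $\beta\ge1-2H'\ge1/2$. The function $\sqrt{PR}/\beta$ is a probability distribution, since it is generated by the kernels $\sqrt{P_sR_s}/b(s)$. With $d=\|\sqrt P-\sqrt R\|_2$, we get

$$d^2=2\sum_x\frac{\sqrt{PR}}\beta(1-\beta)\le8\sum_x\sqrt{PR}\,H'\le8\,\mathbb E_PH'+8d\sqrt{\mathbb E_PH'^2}\le8\bar h+4d\sqrt{\bar h}.$$

The middle inequality uses $\sqrt{PR}\le P+\sqrt P\,|\sqrt R-\sqrt P|$ and Cauchy–Schwarz. It follows that $\mathrm{TV}(P,R)\le d\le6\sqrt{\bar h}$.

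By (2), $\mathrm{TV}(P,Q')\le\bar g+12\sqrt{\bar h}$. Substituting this into (1) and using $\bar h\le1$ proves the lemma. ∎

For the analysis of an inspection, draw all of its randomness in advance. Let $D_m$ be the doubleton count recorded at size $m$. Call a power of two $m\ge2$ *scheduled* if $U\le w(m',D_{m'/2})$ for all powers of two $2\le m'\le m$. Define

$$w_s(m)=w\big(m,\bar D_s(m/2)\big).$$

**Lemma 3 (Scheduling).** We have $\frac15\min\{1,w_s(m)\}\le\Pr(m\text{ is scheduled})\le w_s(m)$.

*Proof.* The upper bound follows from Jensen's inequality, because $w$ is concave in $d$.

For the lower bound, put $\kappa=\bar D_s(m/2)$ and $\kappa_i=\bar D_s(m/2^{i+1})\ge4^{-i}\kappa$. Consider the event that

$$1+D_{m/2^{i+1}}\ge\frac{1+\kappa}{32\cdot16^i}\qquad\text{for all }i\ge0\text{ with }m/2^i\ge2.$$

Failure at index $i$ requires $\kappa>31\cdot16^i$, and it then implies $D_{m/2^{i+1}}<\kappa_i/2$. By Chebyshev's inequality, this has probability at most $4/\kappa_i\le4/(31\cdot4^i)$. The event therefore has probability at least $1/2$.

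On this event, $u(m',D_{m'/2})\ge32^{-1/4}u(m,\kappa)$ for every $m'=m/2^i$. The function $v$ and both cutoff indicators are nonincreasing in $m$. Hence $w(m',D_{m'/2})\ge\frac25w_s(m)$ for all such $m'$. Since $U$ is independent of the counts, the claim follows. ∎

### A.2 Proof of Theorem 1

We analyze the algorithm without its budget limit. A confirmation is a random walk that moves up on an alarm, moves down otherwise, and stops at $-1$. If the alarm probability is at most $1/10$, the expected number of batches is at most $5/4$. If it is at least $9/10$, the walk never stops with probability at least $8/9$. An endless confirmation makes infinitely many queries almost surely.

**Soundness.** Suppose $\mathrm{TV}(P,Q)\ge\varepsilon$. If $P_s\ne Q_s$, let $m(s)\ge2$ be the least informative power of two, and set

$$u_s=u\big(m(s),\bar D_s(m(s)/2)\big),\qquad v_s=v(m(s)),\qquad w_s^*=w_s(m(s)).$$

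If $P_s=Q_s$, set all three to zero.

Apply Lemma 1(2) at size $m(s)/2$. Its set $\mathcal L$ gives $g(s)\le30\varepsilon u_s$ and $h(s)\le2200\sqrt K/m(s)$. There are two cases.

- If $m(s)\ge\sqrt K/\varepsilon^2$, take $\mathcal L_s=\mathcal L$. Then $h(s)\le2200\varepsilon^2v_s$.
- Otherwise take $\mathcal L_s=[K]$. Then $h(s)=0$. By Cauchy–Schwarz, $g(s)$ increases by at most $(4400\sqrt K/m(s))^{1/2}\le67\varepsilon v_s$.

In both cases, $g(s)\le2200\varepsilon(u_s+v_s)$ and $h(s)\le2200\varepsilon^2(u_s+v_s)$. Define

$$\omega=\mathbb E_{x\sim P}\min\Big\{\varepsilon^{-2},\ \sum_t(u_{x_{<t}}+v_{x_{<t}})\Big\}.$$

Lemma 2 gives $1\le6600\,\omega+28\sqrt{2200\,\omega}$. Thus $\omega\ge c_*$ for a universal $c_*>0$ that does not depend on $C_0$.

We next account for the cutoffs. If $m(s)>M_2$, then $v_s\le1/(C_0n)$. If $m(s)>M_1$, then Lemma 1(4) gives

$$u_s\le\frac{2\sqrt K\min\{K,m(s)\}^{1/4}}{\varepsilon\,m(s)}\le\frac2{C_0^{3/4}n}.$$

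For the last step, bound the minimum by $K$ when $\rho\ge1$ and by $m(s)$ when $\rho<1$. The cutoffs therefore remove at most $3C_0^{-3/4}$ from the sum along any sequence. For large $C_0$,

$$\mathbb E_{x\sim P}\min\Big\{1,\sum_tw^*_{x_{<t}}\Big\}\ge\frac{c_*\varepsilon^2}2.$$

If $m(s)$ is scheduled and its confirmation is endless, then the inspection of $s$ never finishes. By Lemmas 1 and 3, this has probability at least $\frac16\min\{1,w_s^*\}$. Given $x$, these events are independent across positions. A round is thus endless with probability at least

$$\mathbb E\Big[1-\exp\Big(-\tfrac16\min\Big\{1,\sum_tw^*_{x_{<t}}\Big\}\Big)\Big]\ge\frac{c_*\varepsilon^2}{14}.$$

If also $C_0\ge28/c_*$, some round is endless with probability at least $1-e^{-2}$. The algorithm then rejects, whatever the value of $C_1$.

**Completeness.** Suppose $P$ and $Q$ define the same distribution. Then $P_s=Q_s$ at every prefix that is inspected. By Wald's identity and Lemma 3, an inspection costs at most $2+5\sum_m m\,w_s(m)$ queries in expectation, where $m$ ranges over powers of two. The total expected cost is at most a constant times

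$$\frac n{\varepsilon^2}+n\sum_{m\le M_2}m\,v(m)+\frac{n\sqrt K}\varepsilon\max_s\sum_{m\le M_1}\big(1+\bar D_s(m/2)\big)^{1/4}.\tag{3}$$

In the first sum, the sizes $m\le\sqrt K/\varepsilon^2$ form a geometric series with total $O(\sqrt K/\varepsilon^2)$. There are $O(\log(2n))$ larger sizes, and each contributes $\sqrt K/\varepsilon^2$. This gives the first term of $F$.

For the last sum, suppose first that $\rho\le1$. Since $\bar D_s(m/2)\le m$, the sum is $O(M_1^{1/4})=O(K^{1/4}\rho^{1/3})$. Its contribution to (3) is $O(K\rho^{4/3})$.

Now suppose $\rho>1$. The sizes $m\le K$ contribute $O(K^{1/4})$ to the sum. There are $J\lesssim\log(2+\rho)$ sizes in $(K,M_1]$. By Hölder's inequality and Lemma 1(4), they contribute at most $J+J^{3/4}(3K)^{1/4}$. The contribution to (3) is therefore

$$O\Big(K\rho\log^{3/4}(2+\rho)+\frac{n\sqrt K}{\varepsilon}\log(2+\rho)\Big).$$

This is $O(F)$, because $\log(2+\rho)\lesssim\log(2n)/\varepsilon$ and, for $\rho>1$, $\log^{3/4}(2+\rho)\lesssim\rho^{1/3}$.

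The expected cost is thus $O(F)$. For large $C_1$, Markov's inequality shows that the algorithm accepts with probability at least $2/3$. ∎

### A.3 Proof of the Upper Bound in Theorem 3

Let $d_H^2(p,q)=\frac12\sum_a(\sqrt{p_a}-\sqrt{q_a})^2$. We use the following result of Daskalakis, Kamath and Wright (2018). For a known distribution $q$ on $[K]$, $O(\sqrt K/\delta^2)$ samples from $p$ distinguish $p=q$ from $d_H(p,q)\ge\delta$ with probability at least $2/3$. Constant repetition raises this to $9/10$.

Replace the alarm rule at size $m$ by this test with $\delta^2=\sqrt K/m$, which costs $O(m)$ queries. If $\delta>1$, never raise an alarm. Call $m$ informative if $d_H^2(P_s,Q_s)\ge\sqrt K/m$.

Since $\sum_a(p_a-q_a)^2/(p_a+q_a)\le4d_H^2(p,q)$, parts (1)–(3) of Lemma 1 hold with $\mathcal L=\emptyset$. Set $u\equiv0$, so that no doubleton counts are needed. The proof in A.2 then applies with the last term of (3) removed, and a budget of $O(n\sqrt K\log(2n)/\varepsilon^2)$ suffices. ∎

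## Appendix B. Lower Bound: Proofs of Theorem 2 and Corollary 1

### B.1 Technical Lemma: Costs Add across Scales

Consider finitely many *sites*, each holding an infinite stream of symbols from a countable set. The streams at distinct sites are independent.

- Under hypothesis $0$, each stream has law $\Pi_0$.
- Under hypothesis $j$, each site is independently *perturbed* with probability $f_j\in(0,1/2]$. A perturbed stream has law $\Pi_j$, and the other streams have law $\Pi_0$.

Assume that, for each $t$, the laws of the first $t$ symbols under $\Pi_j$ and $\Pi_0$ are mutually absolutely continuous. Let $L^j_t$ be their likelihood ratio. An algorithm repeatedly chooses a site and reads its next symbol. A *randomized stopping time* for a stream may also depend on randomness independent of that site.

**Lemma 4.** Suppose there are numbers $m_j>0$ and stopping times $\sigma_j$ such that every bounded randomized stopping time $\tau$ satisfies, under $\Pi_0$,

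$$\sum_jm_j\Big(\mathbb E\big[-\log L^j_{\tau\wedge\sigma_j}\big]+\Pr(\sigma_j<\tau)\Big)\le C\,\mathbb E\tau.\tag{4}$$

Suppose an algorithm reads at most $B$ symbols, and its acceptance probabilities under hypotheses $0$ and $j$ differ by at least $c$ for every $j$ in a set $\mathcal J$. Then

$$B\ge\frac{c^2}{2C}\sum_{j\in\mathcal J}\frac{m_j}{f_j}.$$

*Proof.* Let $\tau_s$ be the number of symbols read at site $s$. It is a randomized stopping time for that stream, with the other streams and the algorithm's coins as the extra randomness. The likelihood ratio of the transcript is $\prod_s(1-f_j+f_jL^j_{s,\tau_s})$. By concavity of the logarithm, the divergence of the transcript law under $0$ from that under $j$ satisfies

$$\mathrm{KL}_j\le2f_j\sum_s\mathbb E\Big[-\log\frac{1+L^j_{s,\tau_s}}2\Big].$$

Fix $s$ and $j$, and write $L'=L_{\tau\wedge\sigma}$. We claim that

$$-\log\frac{1+L_\tau}2\le-\tfrac12\log L'+\tfrac12(L'-1-\log L')+2\cdot\mathbf 1\{\sigma<\tau\}.$$

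If $\sigma\ge\tau$, this follows from $(1+L')/2\ge\sqrt{L'}$ and $L'-1-\log L'\ge0$. If $\sigma<\tau$, the left side is at most $\log2$, and the right side is at least $3/2$ because $2\log L'\le L'$.

Optional stopping gives $\mathbb EL'=1$. The expectation of the right side is therefore $\mathbb E[-\log L']+2\Pr(\sigma<\tau)$. All terms in (4) are nonnegative, so

$$\sum_{j\in\mathcal J}\frac{m_j}{f_j}\mathrm{KL}_j\le4C\sum_s\mathbb E\tau_s\le4CB.$$

Pinsker's inequality gives $\mathrm{KL}_j\ge2c^2$, which completes the proof. ∎

In both applications, the sites are the prefixes and $P=Q$ under hypothesis $0$. It will suffice to show that $\mathrm{TV}(P,Q)\ge\varepsilon$ with probability at least a constant $c_1>0$ under hypothesis $j$. Indeed, a majority vote over constantly many runs reduces a tester's error to $c_1/4$. Its acceptance probabilities under $0$ and $j$ then differ by at least $c_1/2$.

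Throughout, set $A=1152$, $\varepsilon_0=1/(4A)$ and $\eta=A\varepsilon\le1/4$.

### B.2 Proof of Theorem 2(a)

**Construction.** Use $k=2\lfloor K/2\rfloor$ tokens, written as pairs $(i,b)$ with $i\in[k/2]$ and $b=\pm1$. Every $Q_s$ is uniform on these tokens, and so is every unperturbed $P_s$. For $1\le j\le1+\lfloor\log_2n\rfloor$, set

$$f_j=\frac{2^{j-2}}n,\qquad \delta_j^2=\frac{\eta^2}{nf_j}\le2\eta^2,\qquad m_j=\frac{\sqrt k}{\delta_j^2}.$$

At a site perturbed under hypothesis $j$, draw independent fair signs $\zeta_i$ and set $P_s(i,b)=(1+\delta_jb\zeta_i)/k$. The stream at $s$ consists of independent samples from $P_s$. Note that $m_{j+1}=2m_j$.

**The models are far apart.** Fix $j$ and drop it from the notation. For any $x$ in the support of $Q$,

$$X:=\frac{P(x)}{Q(x)}-1=\prod_{t=1}^n(1+\delta\xi_t)-1.$$

Here the $\xi_t$ are independent. Each equals $0$ with probability $1-f$ and is a fair sign otherwise.

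For $z\ge0$ with $nz\le1$, we have $1+nz\le(1+z)^n\le1+nz+(nz)^2$. This gives $\eta^2\le\mathbb EX^2\le2\eta^2$ and

$$\mathbb EX^4=(1+6f\delta^2+f\delta^4)^n-4(1+3f\delta^2)^n+6(1+f\delta^2)^n-3\le57\eta^4.$$

By Hölder's inequality, $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}\ge\eta/8$. Averaging over $x\sim Q$ gives $\mathbb E\,\mathrm{TV}\ge\eta/16$ and $\mathbb E\,\mathrm{TV}^2\le\eta^2/2$. By the Paley–Zygmund inequality, $\mathrm{TV}\ge\eta/32\ge\varepsilon$ with probability at least $1/512$.

**Verification of (4).** After $t$ samples at a site, let $S_i$ be the count of $(i,+1)$ minus the count of $(i,-1)$. Set $V_t=\sum_iS_i^2$, and let $\sigma_j$ be the first $t$ with $V_t\ge m_j$.

Under $\Pi_j$, the posterior mean of $\zeta_i$ is $e_i=\tanh(S_i\operatorname{artanh}\delta_j)$, so $|e_i|\le2\delta_j|S_i|$. The predictive probability of $(i,b)$ is $(1+\delta_jbe_i)/k$. Under $\Pi_0$, the conditional expected increment of $-\log L^j$ is therefore

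$$-\frac1k\sum_i\log(1-\delta_j^2e_i^2)\le\frac{8\delta_j^4V_t}k=\frac{8V_t}{m_j^2}.$$

Summing over times and scales gives

$$\sum_jm_j\,\mathbb E\big[-\log L^j_{\tau\wedge\sigma_j}\big]\le8\,\mathbb E\sum_{t<\tau}\ \sum_{j:m_j>V_t}\frac{V_t}{m_j}\le16\,\mathbb E\tau.$$

Under $\Pi_0$, both the vector $(S_i)_i$ and the process $V_t-t$ are martingales. Doob's $L^2$ inequality yields

$$\sum_jm_j\Pr(\sigma_j<\tau)\le2\,\mathbb E\max_{t\le\tau}V_t\le8\,\mathbb EV_\tau=8\,\mathbb E\tau.$$

Thus (4) holds with $C=24$. For each $j$ we have $m_j/f_j=n\sqrt k/\eta^2$. Since $Q$ is fixed and known, Lemma 4 gives $B_{\rm id}\gtrsim n\sqrt K\log(2n)/\varepsilon^2$. An identity tester can simulate queries to $Q$, so $B_{\rm eq}\ge B_{\rm id}$. ∎

### B.3 Proof of Theorem 2(b)

Let $k=K-1$. We first dispose of two cases that follow from part (a).

- If $k<8^7$, the claimed bound is $O(n/\varepsilon)$.
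- If $\varepsilon k^{1/4}<1$, put $r=1/(\varepsilon K^{1/4})>1/2$. Then $\rho=nr$, and part (a) gives a lower bound of order $K\rho\cdot r\log(2n)\gtrsim K\rho\log^{3/4}(2+\rho)$.

From now on, assume $k\ge8^7$ and $\varepsilon k^{1/4}\ge1$.

**Step 1: construction.** The parameters are an integer $J\ge1$ and a number $\alpha>0$, both chosen in Step 6. With $\gamma=1/(8J)$, they will satisfy

$$\alpha\le\gamma,\qquad \alpha=\gamma\ \text{ if }J\ge2,\qquad k\ge\gamma^{-7},\qquad k\alpha^3\ge1.\tag{5}$$

For $j\in[J]$, set

$$m_j=2^{j-1}k\alpha,\qquad\lambda_j=\frac{(\alpha/k)^{1/4}}{m_j},\qquad y_j=\frac{\lambda_j}\gamma,\qquad\mu_j=k\lambda_j=2^{1-j}(k\alpha^3)^{-1/4}.$$

By (5), $y_jm_j\le\gamma$ and $\mu_j\le1$.

At each site, every token receives a $P$-rate and a $Q$-rate. The kernels $P_s$ and $Q_s$ are the normalized rate vectors. One *anchor* token has rate $1$ on both sides. The other $k$ tokens receive independent random types:

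- Type $[r]$ has rate $r/2$ on each side.
- Type $\langle r\rangle$ has rate $r$ on a uniformly random side and rate $0$ on the other.

At an unperturbed site, the type distribution is

$$\nu_0=\alpha\sum_{i=1}^J[1/m_i]+\gamma\sum_{i=1}^J[y_i]+(1-J\alpha-J\gamma)[0].$$

At a site perturbed under hypothesis $j$, it is

$$\nu_j=\nu_0+\frac14\Big(\langle\lambda_j\rangle-[0]\Big)+\gamma\Big(\frac38[0]-\frac12[y_j]+\frac18[2y_j]\Big).$$

Since $\nu_0$ gives $[0]$ mass at least $3/4$, the measure $\nu_j$ is a probability distribution with $\nu_j\ge\nu_0/2$. The last bracket cancels the mean rate added by the first, and it has zero second moment.

One symbol of a stream lists independent Poisson counts for all tokens and both sides, with these rates as means. Given the rates, listing each side's arrivals in random order within each symbol produces independent samples from $P_s$ and $Q_s$. We can therefore answer a query with the next unused arrival, reading further symbols when none is left.

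Because of the anchor, each read supplies an arrival on the required side with probability at least $1-1/e$. A tester with $B$ queries thus needs at most $2B$ reads in expectation. Truncating at $O(B)$ reads changes its acceptance probabilities by an arbitrarily small constant. It suffices to lower-bound the number of reads.

**Step 2: the models are far apart.** Set $f_j=\eta/(n\mu_j)$. Call $j$ *usable* if $2\eta/n\le\mu_j\le2\eta$, which is equivalent to $1/(2n)\le f_j\le1/2$. Fix a usable $j$.

Let $b(s)$ be the $P_s$-mass of the tokens that have $Q_s$-probability zero. It vanishes at unperturbed sites and is always at most $\mu_j$.

At a perturbed site, the number of tokens with positive rate only on the $P$ side is $\mathrm{Bin}(k,1/8)$. It is at least $k/16$ with probability at least $3/4$. The total non-anchor $P$-rate has mean at most $1+\mu_1\le2$, so it is at most $8$ with probability at least $3/4$. Hence

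$$\bar b:=\mathbb E[b(s)\mid s\text{ is perturbed}]\ge\mu_j/288.$$

Let $\psi$ be the probability that $x\sim P$ uses a token of $Q$-probability zero at some step. Then $\mathrm{TV}(P,Q)\ge\psi$. When the models and $x$ are drawn together, the sites met along $x$ are independent draws from the prior. Therefore

$$\mathbb E\psi=1-(1-f_j\bar b)^n\ge\eta/576.$$

Also, $\psi$ is at most $\mu_j$ times the expected number of perturbed sites along $x$ given the models. By Jensen's inequality,

$$\mathbb E\psi^2\le\mu_j^2\,\mathbb E\big[\mathrm{Bin}(n,f_j)^2\big]\le3\eta^2.$$

The Paley–Zygmund inequality shows that $\mathrm{TV}(P,Q)\ge\eta/1152=\varepsilon$ with probability at least a universal constant.

**Step 3: the likelihood ratio of one token.** Take $\sigma_j=\lfloor m_j\rfloor$. The likelihood ratio factors over the non-anchor tokens as $L^j_t=\prod_a\ell^j_{a,t}$. Each factor is a martingale under $\Pi_0$, and it is at least $1/2$ because $\nu_j\ge\nu_0/2$. For $\ell\ge1/2$ we have $-\log\ell\le1-\ell+(\ell-1)^2$. Optional stopping then gives

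$$\mathbb E\big[-\log L^j_{\tau\wedge\sigma_j}\big]\le\mathbb E\,W_j(\tau\wedge\sigma_j),\qquad W_j(t):=\sum_a(\ell^j_{a,t}-1)^2.\tag{6}$$

Fix $1\le t\le m_j$ and a token with $c$ arrivals in total by time $t$. Let $\varphi_c(u)=u^ce^{-u}$ and $z=y_jt\le\gamma$, so that $\lambda_jt=\gamma z$. Cancelling the common factors in the Poisson probabilities gives $\ell-1=\Delta/M$, where

$$M=\mathbb E_{[r]\sim\nu_0}\varphi_c(rt),$$

$$\Delta=\frac14\big(\chi\,\varphi_c(\gamma z)-\varphi_c(0)\big)+\gamma\Big(\frac38\varphi_c(0)-\frac12\varphi_c(z)+\frac18\varphi_c(2z)\Big).$$

Here $\chi=1$ if $c\le1$. If $c\ge2$, then $\chi=2^{c-1}$ when all arrivals are on one side, and $\chi=0$ otherwise.

Suppose $c\le2$. Then $\varphi_c(u)$ differs from its quadratic Taylor polynomial by at most $u^3$. The second term of $\Delta$ therefore equals $-\gamma z\varphi_c'(0)/4$ up to an error of $\frac32\gamma z^3\le\frac32(\gamma z)^2$. The first term equals $\gamma z\varphi_c'(0)/4$ up to an error of $\frac12(\gamma z)^2$. For $c\ge3$, we bound each term directly. The result is

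$$|\Delta|\le2(\lambda_jt)^2\quad(c\le2),\qquad|\Delta|\le\gamma(2y_jt)^c\quad(c\ge3).\tag{7}$$

**Step 4: summing over tokens.** If $c=0$, then $M\ge3/4$, so $|\ell-1|\le3(\lambda_jt)^2$.

For $c\ge1$, put $\bar t=\max\{t,m_1\}\le m_j$. Some $i\in[J]$ satisfies $1\le\bar t/m_i\le2$, so

$$M\ge\alpha e^{-2}(t/\bar t)^c.$$

We have $2y_j\bar t\le1/4$ and $\gamma(y_j\bar t)^3\le(\lambda_j\bar t)^2$. Thus (7) gives $|\Delta|\lesssim(\lambda_j\bar t)^2\,2^{-c}(t/\bar t)^c$, and hence

$$|\ell-1|\lesssim(\lambda_j\bar t)^2\,2^{-c}/\alpha.$$

Let $c_a(t)$ be the number of arrivals of token $a$ by time $t$. Define $Y_t=\sum_{a:c_a(t)\ge1}4^{-c_a(t)}$, where the sum is over non-anchor tokens. Using $(\lambda_jm_j)^4=\alpha/k$ and $m_1=k\alpha$, we obtain

$$W_j(t)\lesssim\Big(\frac t{m_j}\Big)^4+\Big(\frac{\bar t}{m_j}\Big)^4\frac{Y_t}{m_1}.\tag{8}$$

This also holds at $t=0$, where $W_j(0)=0$.

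**Step 5: verification of (4).** Put $t_j=\tau\wedge\sigma_j$. Since the $m_j$ double,

$$\sum_jm_j\min\{1,\tau/m_j\}^4\le4\min\{\tau,m_J\}.\tag{9}$$

This bounds the contribution of the first term of (8). It also bounds $\sum_jm_j\mathbf 1\{\sigma_j<\tau\}$, because $\sigma_j<\tau$ implies $\tau>m_j$. We split the second term of (8) into two groups. In both, we use that the event $\{\tau\ge1\}$ is independent of the site's rates and stream.

*Indices with $t_j\le m_1$.* For these, $t_j=t_1$. Their total contribution is at most $2N_{t_1}$, where $N_t$ counts all non-anchor arrivals by time $t$.

Let $R$ be the total non-anchor rate. Conditioning on the rates and applying optional stopping gives $\mathbb EN_{t_1}=\mathbb E[Rt_1]$. We have $\mathbb ER\le2+2\mu_1\le4$. Every token's rate is at most $1/m_1$, so $\mathrm{Var}\,R\le4/m_1$. Since $R\le5+(R-\mathbb ER)^2/4$,

$$\mathbb E[Rt_1]\le5\,\mathbb E\tau+\frac{m_1}4\mathrm{Var}(R)\Pr(\tau\ge1)\le6\,\mathbb E\tau.$$

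*Indices with $t_j>m_1$.* These occur only if $J\ge2$, in which case $\alpha=\gamma$. By (9), their total contribution is at most $4\min\{\tau,m_J\}Y^*/m_1$, where $Y^*$ is the maximum of $Y_t$ over integers $1\le t\le m_J$.

A token of type $[r]$ contributes

$$e^{-3rt/4}-e^{-rt}\le\min\{rt/4,\ 1/(2rt)\}$$

to $\mathbb EY_t$. This sums to at most $3/2$ along each of the two progressions $(1/m_i)$ and $(y_i)$. Hence $\mathbb EY_t\le3k\gamma=3m_1$.

The variable $Y_t$ is a sum of independent terms in $[0,1]$. The Chernoff bound and a union bound give $\Pr(Y^*>18m_1)\le m_J2^{-18m_1}$. Since $Y^*\le k$, the expected contribution of this group is at most

$$72\,\mathbb E\tau+\frac{4m_J^2}{\alpha}\,2^{-18m_1}\Pr(\tau\ge1).$$

By (5), $m_1=k\gamma\ge8J=1/\alpha$. Thus $m_J^2/\alpha\le4^Jm_1^3\le2^{5m_1}$, and the last display is $O(\mathbb E\tau)$.

Together with (6) and (8), this proves (4) with a universal constant.

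**Step 6: choice of parameters.** Let $\rho'=n/(\varepsilon k^{1/4})\asymp\rho$. For every $j$,

$$\frac{m_j}{f_j}=\frac{nk^{3/4}\alpha^{1/4}}\eta=\frac{k\rho'\alpha^{1/4}}A.$$

Lemma 4 therefore gives

$$B_{\rm eq}\gtrsim K\rho\,\alpha^{1/4}\cdot|\{j:j\text{ is usable}\}|.\tag{10}$$

*Case $\rho'<2A$.* Take $J=1$ and $\alpha=\min\{1/8,(\rho'/(2A))^{4/3}\}$. Since $k^{-1/4}\le\varepsilon$,

$$\mu_1=\max\{8^{3/4}k^{-1/4},\ 2\eta/n\}\in[2\eta/n,\ 2\eta].$$

Hence $j=1$ is usable. Also $\mu_1\le1$ and $k\ge8^7$, so (5) holds. Because $\alpha\gtrsim\rho^{4/3}$, the bound (10) gives $B_{\rm eq}\gtrsim K\rho^{4/3}$.

*Case $\rho'\ge2A$.* Take

$$J=\min\big\{\lfloor\log_2(\rho'/A)\rfloor,\ \lfloor k^{1/7}/8\rfloor\big\}\ge1,\qquad\alpha=\gamma=\frac1{8J}.$$

Then (5) holds, and $\mu_j=2^{1-j}(8J)^{3/4}k^{-1/4}$. Every $j\in[J]$ satisfies $\mu_j\ge2^{1-J}k^{-1/4}\ge2\eta/n$. Every $j\ge J/2$ satisfies $\mu_j\le16J2^{-J/2}\varepsilon\le2\eta$. At least $J/2$ indices are therefore usable, and (10) gives $B_{\rm eq}\gtrsim K\rho J^{3/4}$. Finally, $J\asymp\min\{\log(2+\rho),K^{1/7}\}$. ∎

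### B.4 Proof of Corollary 1

Write $F=F_1+F_2$ for the two terms in Definition 1. Set $L=\log(2n)$ and $y=\varepsilon K^{1/4}$, so that $\rho=n/y$ and $F_1=K\rho L/y$. By Theorem 2(a), $B_{\rm eq}\gtrsim F_1$.

If $y<1$, then $\log^{3/4}(2+n/y)\lesssim L/y$, so $F_2\lesssim F_1$. If $y\ge1$, then $\log(2+\rho)\lesssim L$, so

$$F_2/F_1\lesssim y/L^{1/4}.\tag{11}$$

These two bounds prove the first row of the table.

In the second row, $L^{1/4}\le y\le n$ and $K^{1/7}\ge L\gtrsim\log(2+\rho)$. Theorem 2(b) then gives $B_{\rm eq}\gtrsim F_2\asymp K\rho\log^{3/4}(2+\rho)$. Moreover $F_1\lesssim F_2$: if $y\le\sqrt n$ then $\log(2+\rho)\gtrsim L$, and otherwise $y\gtrsim L$.

In the third row, $\rho\le1$. Theorem 2(b) gives $B_{\rm eq}\gtrsim K\rho^{4/3}\asymp F_2$, and $F_1/F_2\asymp L/(n^{1/3}y^{2/3})\lesssim1$.

In the remaining cases, $L/\varepsilon^4<K<L^7$. Combining (11) with both parts of Theorem 2 gives

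$$\frac F{B_{\rm eq}}\lesssim\min\Big\{\Big(\frac KL\Big)^{1/4},\ \Big(\frac L{K^{1/7}}\Big)^{3/4}\Big\}\le L^{9/20},$$

since the two expressions in the minimum are equal at $K=L^{14/5}$. ∎
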